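# A Short Convergence Proof for Entropy-Regularized Dual Decomposition in Multiple Sequence Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yen, Ravikumar and Dhillon state that entropy-regularized dual decomposition solves the dual of the convex relaxation of Multiple Sequence Alignment (MSA) in $O(NLR\sqrt{|\Sigma|\log|\Sigma|}/\epsilon)$ iterations. Their argument combines a global Hessian bound with an imported theorem on accelerated methods. However, the Hessian bound is false, and the algorithm needs repair. In this work, we repair it and give an elementary proof that uses neither ingredient. It consists of a count of alignments, an estimate for one gradient step, and a telescoping sum. It yields the stronger bound $8LR\sqrt{N\log(4|\Sigma|)}/\epsilon$.

## 1 Introduction

*Multiple Sequence Alignment* with a consensus asks for one string that aligns cheaply to each of $N$ given strings over an alphabet $\Sigma$. Yen et al. [1] relaxed this NP-hard problem to a linear program. Zhang et al. [2] then proposed *Entropy-Regularized Dual Decomposition (ERDD)* to solve it. Their main result, Corollary 1 of [2], asserts that the dual error is at most $\epsilon$ once

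$$t\ \ge\ \frac{NLR\sqrt{12|\Sigma|\log|\Sigma|}}{\epsilon},\tag{1}$$

where $L$ bounds the string lengths and $R$ is the least norm of a maximizer of the smoothed dual.

Their proof, the only one we know of, follows Nesterov's smoothing technique [3], which Jojic et al. [4] had applied to dual decomposition. It writes the Hessian as a covariance, deduces a global Lipschitz constant for the gradient, and invokes a theorem of Tseng [5]. But the smoothed dual of [2] has kinks, and its curvature elsewhere can exceed the claimed constant by an unbounded factor. Read literally, the corollary is false (Appendix B).

In this paper, we avoid global smoothness. By Cauchy–Schwarz, a gradient step makes progress whenever the consensus subproblem returns a vector of small total mass. If the mass is too large, we lower all dual variables by a common amount. This adds one term to the usual acceleration inequality, and that term has the favorable sign.

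The result concerns a repaired ERDD, whose changes are listed in Section 4. It covers all $N$, $L$, $|\Sigma|\ge2$ and $\epsilon>0$, and improves (1) by a factor of order $\sqrt{N|\Sigma|}$. It recovers even the constant in (1), except for ten small pairs $(N,|\Sigma|)$, where it is within a factor of two.

The tools have precedents. The telescoping argument is the standard one [5, 6, 7]. Zhang and Yin [8] observed that smoothness is needed only along gradient steps, and Nesterov et al. [9] use a scalar search to secure a sign condition. Separate smoothing parameters for separate terms appear in [10]. Normalizing mass by a dual shift, and bounding curvature by mass, are familiar in entropic transport; see [11, 12]. Our contribution is the mass cap for MSA and the resulting proof.

## 2 Multiple Sequence Alignment

Every string begins with $*$, ends with $\#$, and has letters of $\Sigma$ in between. Let $\mathcal Z_L$ be the set of such strings of length at most $L$. The data are $x_1,\dots,x_N\in\mathcal Z_L$, with lengths $T_n$.

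A candidate consensus $z\in\mathcal Z_L$ determines one grid for each $n$. Its vertices are $(n,i,l,z[l])$ for $1\le i\le T_n$ and $1\le l\le|z|$. Its edges increase $i$, $l$, or both by one, representing insertion, deletion and matching. An *alignment* of $x_n$ to $z$ is a path from $(n,1,1,*)$ to $(n,T_n,|z|,\#)$ in this grid. The task is to choose $z$ and $N$ alignments to it of least total cost.

## 3 Convex Relaxation

Let $P(z)$ be the edge set of the $N$ grids of $z$, and let $E=\bigcup_zP(z)$. (The graph in [2] also has edges with misplaced end symbols. They vanish in every feasible solution, and we omit them.) Let $D\in\mathbb R^E$ be any cost vector.

Let $\mathcal A_n\subset\{0,1\}^E$ consist of the alignments of $x_n$ to all $z$, and put $\mathcal A=\mathcal A_1+\dots+\mathcal A_N$. Let $\mathcal P$ consist of the $0/1$ vectors supported within a single $P(z)$. The relaxation is

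$$G^*=\min\{\langle D,W\rangle:\ W\in \mathrm{Conv}(\mathcal A)\cap \mathrm{Conv}(\mathcal P)\}.$$

An alignment has at most $2(L-1)$ edges. Moreover,

$$|P(z)|\le3NL^2,\qquad|\mathcal Z_L|\le|\Sigma|^L,\qquad|\mathcal A_n|\le(6|\Sigma|)^L.\tag{2}$$

For the last bound, at most $6^{(i+j)/2}$ grid paths have displacement $(i,j)$. This follows by induction on the last step, since $2\sqrt6+1\le6$.

## 4 Entropy Regularization with a Mass Cap

### 4.1 Dual Decomposition

Give each of the two constraints its own copy of $W$, and price their difference by $Y\in\mathbb R^E$. With $y_+=\max(y,0)$, the dual function is

$$G(Y)=\sum_{n=1}^N\min_{a\in\mathcal A_n}\langle D+Y,a\rangle-\max_{z\in\mathcal Z_L}\sum_{e\in P(z)}Y[e]_+ .$$

Linear programming duality gives $\max G=G^*$. Throughout, $\|\cdot\|$ is the Euclidean norm.

### 4.2 Smoothing & Acceleration

For $v\in\mathbb R^k$ and $\sigma>0$, the entropy-regularized maximum is

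$$S_\sigma(v)=\sigma\log\Big(\frac1k\sum_i\exp(v_i/\sigma)\Big).$$

It is convex and increasing in $v$, and lies between $\max v-\sigma\log k$ and $\max v$. By the power mean inequality, it is nonincreasing in $\sigma$. If $i$ is drawn with probability proportional to $\exp(v_i/\sigma)$, then

$$S_\sigma(v+w)=S_\sigma(v)+\sigma\log\mathbb E\exp(w_i/\sigma).\tag{3}$$

Fix $\mu>0$, and set $\tau=2\mu/L$ and $M=4L/\mu$.

**Subproblem 1.** As in [2], let

$$f_1(Y)=\sum_nS_\mu\big(-\langle D+Y,a\rangle:a\in\mathcal A_n\big).$$

Its gradient is $-W_1(Y)$, where $W_1(Y)=\sum_n\mathbb E\,a_n$ and $a_n\in\mathcal A_n$ has probability proportional to $\exp(-\langle D+Y,a_n\rangle/\mu)$. In particular,

$$\|W_1(Y)\|_1\le2N(L-1).\tag{4}$$

**Subproblem 2.** Replace $y_+$ by the Huber-type function $h(y)=\max_{0\le s\le1}\{sy-\frac\tau2(s-\frac12)^2\}$. Its derivative is $\frac12+y/\tau$ clipped to $[0,1]$, and

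$$y_+-\frac\tau8\le h(y)\le y_+,\qquad h(y+d)\le h(y)+h'(y)d+\frac{d^2}{2\tau}.\tag{5}$$

Let

$$\phi_z(Y)=\sum_{e\in P(z)}h(Y[e]),\qquad f_2(Y)=S_{N\mu}\big(\phi_z(Y):z\in\mathcal Z_L\big).$$

The gradient of $f_2$ is $W_2(Y)=\mathbb E\,p_z$, where $p_z=\nabla\phi_z(Y)\in[0,1]^E$ and $z$ has probability proportional to $\exp(\phi_z(Y)/(N\mu))$. Scores in both subproblems add along paths, so $W_1$ and $W_2$ are computed by forward–backward passes, as in [2].

**Accelerated Gradient Method.** We maximize the concave function $F=-f_1-f_2$, whose gradient is $W_1-W_2$. Write $G_\mu$ for the function obtained by using $S_\mu$ and $y_+$ in $f_2$ instead. Up to an additive constant, $G_\mu$ is the smoothed dual of [2].

> **Algorithm 1** (ERDD with a mass cap). Set $Y_0=Z_0=0$ and $\theta_1=1$. For $t=1,2,\dots$:
>
> 1. Set $V=(1-\theta_t)Z_{t-1}+\theta_tY_{t-1}$.
> 2. If $\|W_2(V)\|_1\le2NL$, set $\lambda=0$. Otherwise choose any $\lambda>0$ with $2N(L-1)\le\|W_2(V-\lambda\mathbf 1)\|_1\le2NL$.
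> 3. Set $X=V-\lambda\mathbf 1$ and $g=W_1(X)-W_2(X)$.
> 4. Set $Z_t=X+g/M$ and $Y_t=Y_{t-1}+g/(M\theta_t)$.
> 5. Set $1/\theta_{t+1}=\frac12+\sqrt{\frac14+1/\theta_t^2}$.

A suitable $\lambda$ exists because the mass is continuous in $\lambda$ and vanishes for large $\lambda$. Finding it is a scalar search that needs no alignment pass. Iteration $t$ costs $O(|E|+L|\Sigma|^2\log(|E|t))$ operations (Appendix A), compared with $O(|E|)$ in [2].

With $\lambda=0$, this is the accelerated iteration of [2], with the step pointing uphill, $X$ stored separately from $Y$, and $Z_t$ as output. The other changes are the function $h$, the consensus temperature $N\mu$, and the values of $M$ and $\mu$.

## 5 Convergence Analysis

We first compare $F$ with $G$. We then show that one gradient step makes progress, and sum over the steps. A choice of $\mu$ finishes the proof.

**Theorem 1 (Approximation).** *Everywhere on $\mathbb R^E$,*

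$$G\le G_\mu\le F\le G+2\mu NL\log(4|\Sigma|).$$

*Proof.* The first two inequalities follow from $S_{N\mu}\le S_\mu\le\max$ and $h(y)\le y_+$. By (2) and (5),

$$F-G\le\mu NL\log(6|\Sigma|)+N\mu L\log|\Sigma|+\frac{3NL^2\tau}8=\mu NL\Big(\log(6|\Sigma|^2)+\frac34\Big).$$

Finally, $6\exp(3/4)<16$. $\square$

The next proof uses two scalar inequalities.

- Hoeffding's lemma [13]: a random variable $u$ confined to an interval of length $r$ satisfies $\log\mathbb E\exp u\le\mathbb Eu+r^2/8$.
- If $u\le\frac12$, then $\log\mathbb E\exp u\le\mathbb Eu+\frac58\mathbb Eu^2$. Indeed, $(\exp u-1-u)/u^2$ is increasing and is below $\frac58$ at $u=\frac12$, and $\log(1+x)\le x$.

**Lemma 1 (One Step).** *If $\|W_2(X)\|_1\le2NL$ and $g=\nabla F(X)$, then*

$$F(X+g/M)\ge F(X)+\frac{\|g\|^2}{2M}.$$

*Proof.* Put $\delta=g/M$, and take all expectations at $X$. Let $\delta_n$ be the part of $\delta$ on the edges of sequence $n$. Two alignments differ in at most $4L$ edges, so $\langle\delta,a_n\rangle$ is confined to an interval of length $2\sqrt L\|\delta_n\|$. By (3) and Hoeffding's lemma,

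$$f_1(X+\delta)-f_1(X)\le-\langle\delta,W_1\rangle+\frac L{2\mu}\|\delta\|^2.$$

Now let $u=\langle\delta,p_z\rangle/(N\mu)$. Since $\delta\le W_1/M$ and $0\le p_z\le1$ entrywise, (4) gives $u\le\frac12$. By Cauchy–Schwarz,

$$\mathbb E\langle\delta,p_z\rangle^2\le\|\delta\|^2\,\mathbb E\|p_z\|_1=\|\delta\|^2\|W_2\|_1\le2NL\|\delta\|^2.$$

Hence (5), (3) and the second scalar inequality give

$$f_2(X+\delta)-f_2(X)\le\frac{\|\delta\|^2}{2\tau}+N\mu\log\mathbb E\exp u\le\langle\delta,W_2\rangle+\Big(\frac14+\frac54\Big)\frac L\mu\|\delta\|^2.$$

Adding the two bounds yields $F(X+\delta)-F(X)\ge\langle g,\delta\rangle-\frac M2\|\delta\|^2=\|g\|^2/(2M)$. $\square$

**Theorem 2 (Convergence).** *For every $U\in\mathbb R^E$ and $t\ge1$, Algorithm 1 satisfies*

$$F(U)-F(Z_t)\le\frac{2M\|U\|^2}{(t+1)^2}.$$

*Proof.* Let $\Delta_t=F(U)-F(Z_t)$, and consider iteration $t$. By Step 2 and (4),

$$\lambda\langle g,\mathbf 1\rangle=\lambda\big(\|W_1(X)\|_1-\|W_2(X)\|_1\big)\le0.$$

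Use concavity at $X$, then this sign together with Lemma 1, then the update of $Y_t$:

$$\begin{aligned}
\Delta_t-(1-\theta_t)\Delta_{t-1}
&=(1-\theta_t)F(Z_{t-1})+\theta_tF(U)-F(Z_t)\\
&\le F(X)-F(Z_t)+\langle g,\ \theta_t(U-Y_{t-1})+\lambda\mathbf 1\rangle\\
&\le-\frac{\|g\|^2}{2M}+\theta_t\langle g,U-Y_{t-1}\rangle\\
&=\frac{M\theta_t^2}2\big(\|U-Y_{t-1}\|^2-\|U-Y_t\|^2\big).
\end{aligned}$$

Divide by $\theta_t^2$ and sum. Both sides telescope, because $\theta_1=1$ and $(1-\theta_t)/\theta_t^2=1/\theta_{t-1}^2$ for $t\ge2$. Thus $\Delta_t\le M\theta_t^2\|U\|^2/2$. Step 5 gives $1/\theta_t\ge(t+1)/2$. $\square$

**Corollary 1 (Iteration Complexity).** *Set $\mu=\epsilon/(4NL\log(4|\Sigma|))$. Let $R$ be the norm of any maximizer of $G_\mu$, or of any maximizer of $G$. Then the iterates $Z_1,Z_2,\dots$ satisfy*

$$G^*-G(Z_t)\le\epsilon\qquad\text{for}\qquad t\ge\frac{8LR\sqrt{N\log(4|\Sigma|)}}\epsilon.\tag{6}$$

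*Proof.* Theorems 1 and 2 give, for every $U$,

$$G(Z_t)\ge F(Z_t)-\frac\epsilon2\ge F(U)-\frac\epsilon2-\frac{32NL^2\log(4|\Sigma|)\,\|U\|^2}{\epsilon\,(t+1)^2}.\tag{7}$$

Take $U$ to be the given maximizer. In either case $F(U)\ge G_\mu(U)\ge G^*$ by Theorem 1. For the stated $t$, the last fraction is at most $\epsilon/2$. $\square$

**Comparison with (1).** The squared ratio of the threshold in (6) to that in (1) is

$$\frac{16\log(4|\Sigma|)}{3N|\Sigma|\log|\Sigma|}\le\frac{16}{N|\Sigma|}.$$

For $N\ge2$, the ratio exceeds one only in these ten cases, where it is at most two:

- $|\Sigma|=2$ and $N\le7$;
- $|\Sigma|=3$ and $N\le4$;
- $|\Sigma|=4$ and $N=2$.

In particular, (1) holds with its constant for any three or more DNA or protein sequences. For $N=1$ we have $\mathcal A\subseteq\mathcal P$, so $0$ maximizes $G$ and we may take $R=0$.

**The radius.** The radius in [2] depends on $\mu$, and our $\mu$ is smaller than their $\mu_0=\epsilon/(4NL\log|\Sigma|)$ by a factor of at most three. One can also use a maximizer $U$ of $G_{\mu_0}$. For $N\ge2$ and $(N,|\Sigma|)\ne(2,2)$, the counts (2) give

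$$G^*-G(U)\le\mu_0L\big(N\log(6|\Sigma|)+\log|\Sigma|\big)\le0.98\,\epsilon.$$

Since $F\ge G$, running the algorithm at accuracy $\epsilon/50$ and applying (7) proves (6) for this radius, with a larger absolute constant.

## Appendix A: Cost of the Shift

Neither appendix is used in the proof of Corollary 1.

Let $m(\lambda)=\|W_2(V-\lambda\mathbf 1)\|_1$ and $Q=3NL^2$, and suppose $m(0)>2NL$. Since $g\le1$ entrywise and $1/\theta_s\le s$, induction shows that all entries of $Y_s$ and $Z_s$ are at most $s^2/M$. So $m$ vanishes at $t^2/M+\tau\le2\mu t^2$.

Bisect between $0$ and this point, keeping $m$ above the target window at the left end and below it at the right end. Stop at the first probe inside the window. Away from finitely many points,

$$|m'|\le\frac{\operatorname{Var}\|p_z\|_1}{N\mu}+\frac Q\tau\le\frac{2Q^2}\mu.$$

The window has width $2N$, so the bracket cannot become shorter than $N\mu/Q^2$. The search therefore stops after $O(\log(NLt))$ probes.

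To make the probes cheap, group the edges by the consensus positions and letters of their endpoints. There are $O(L|\Sigma|^2)$ groups, and each $P(z)$ is a union of groups. Given the group sums of $h$ and $h'$, a forward–backward pass evaluates $m$ in $O(L|\Sigma|^2)$ operations.

Each $h(V[e]-\lambda)$ is piecewise quadratic in $\lambda$, with two breakpoints. Following [14], first probe at the median of the breakpoints inside the bracket. Merge each edge with no breakpoint left inside into a single quadratic for its group. The number of remaining breakpoints halves at each probe, so all selection and merging costs $O(|E|)$. When none remain, bisect as above. The total is $O(|E|+L|\Sigma|^2\log(|E|t))$.

## Appendix B: The Statement as Printed

**Proposition 1.** *Let $Y^{(t)}$ be the value of $Y$ at the end of iteration $t$ of Algorithm 3 in [2]. On every instance, for all $\mu,M>0$ and either sign of the step, $\liminf_tG(Y^{(t)})=-\infty$.*

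*Proof.* That algorithm uses $W_2[e]=\mathbb I(X[e]>0)\Pr(e\in P(z))$ at its query point $X$, and takes the step $\pm g/(M\theta_t)$.

Suppose $Y^{(t)}$ is bounded. The query points are convex combinations of these iterates, so they are bounded too. Since $\theta_t\to0$, this forces $g\to0$. On a bounded set, every entry of $W_1$ is bounded away from zero, so eventually $X>0$ entrywise. The edges leaving the start vertex of sequence $1$ then have total weight $1$ in $W_1$ and $3$ in $W_2$. This contradicts $g\to0$, so $Y^{(t)}$ is unbounded.

Now draw $z$ uniformly, and draw a uniform alignment in each of its grids. Let $w[e]$ be the probability that $e$ is used, and let $\bar w[e]=\Pr(e\in P(z))$. Each grid edge lies on some but not all alignments, so $0<w[e]<\bar w[e]$. Thus, for some $c>0$,

$$G(Y)\le\langle D+Y,w\rangle-\langle Y_+,\bar w\rangle\le\langle D,w\rangle-c\|Y\|_1.\qquad\square$$

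Returning $Z$ instead of $Y$ does not rescue the published argument, for two reasons.

First, $G_\mu$ is not differentiable. Its partial derivative in $Y[e]$ jumps by $\Pr(e\in P(z))>0$ at $Y[e]=0$, which includes the starting point.

Second, the claimed curvature bound $3NL|\Sigma|/(2\mu)$ fails even where $Y>0$. Take all $T_n=L\ge3|\Sigma|+2$. Let $u$ and $v$ be two distinct strings of length $L$, each repeating a single letter between its end symbols. Put $Y=\mathbf 1+c\,\mathbf 1_{P(u)\cup P(v)}$. As $c\to\infty$, the consensus distribution tends to the uniform distribution on $\{u,v\}$. Since $-\nabla^2G_\mu\succeq\operatorname{Cov}(\mathbf 1_{P(z)})/\mu$, counting only matching edges gives

$$\liminf_{c\to\infty}\|\nabla^2G_\mu(Y)\|\ge\frac{\|\mathbf 1_{P(u)}-\mathbf 1_{P(v)}\|^2}{4\mu}\ge\frac{N(L-1)^2}{2\mu}>\frac{3NL|\Sigma|}{2\mu}.$$

The function $h$ removes the first obstacle, and the mass cap avoids the second. We do not know whether (1) holds for the $Z$ iterates without these two changes.
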